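# A square-root error bound for almost every smooth curve with insights from sampling theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work uses an aliasing analysis to study the error made when a smooth curve is sampled and rounded. We first show that, in a family of curves with enough parameters, well separated groups of aliases are almost never large together. We then settle the generic form of two conjectures. For almost every smooth convex body in the plane, the lattice point error at dilation $R$ is $O(R^{1/2+\varepsilon})$, for all real $R\ge1$ and uniformly over translations. This is the exponent in Hardy's conjecture, and it is optimal. For almost every band-limited signal, first-order sigma-delta modulation at oversampling ratio $\lambda$ has error $O(\lambda^{-3/2+\varepsilon})$ at every non-critical point and for every initial state.

## 1 Introduction

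The error of a sampled nonlinear map can often be read off its spectrum. Giryes [1] used this to study neural networks that fit samples of a band-limited function. A piecewise linear nonlinearity has Fourier coefficients with a known decay, sampling folds them in blocks, and the blocks are controlled by the conditioning of a non-uniform sampling matrix. For $n$ uniform univariate samples he obtained a squared error of $O(n^{-3})$.

It is natural to ask what such an analysis gives when the nonlinearity is a quantizer. This leads to two old problems.

The first concerns one-bit sigma-delta ($\Sigma\Delta$) modulation of a band-limited signal at oversampling ratio $\lambda$. Its error is conjectured to be $O(\lambda^{-3/2+\varepsilon})$, while Güntürk [2] proved $O(\lambda^{-4/3+\varepsilon})$.

The second concerns a planar convex body $\Omega$ with smooth boundary and positive curvature. Let
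$$P_\Omega(R)=\sup_{v\in\mathbb R^2}\Big|\#\big(\mathbb Z^2\cap(R\Omega+v)\big)-R^2|\Omega|\Big|.$$
One expects $P_\Omega(R)=O(R^{1/2+\varepsilon})$. For the centered disk this is Hardy's conjecture on the Gauss circle problem [3]. Huxley's exponent for general smooth bodies is $131/208\approx0.6298$ [4]. To our knowledge, the exponent $1/2$ was not known for typical bodies, or even for a single such body with $v=0$.

In this work we prove that both conjectured exponents hold almost surely. The bounds are pointwise: the curve or signal is drawn once, and the estimate then holds at all scales and for all translations or initial states. We do not prove either conjecture for any prescribed curve or signal. In particular, the circle problem remains open.

The argument has two parts. Section 4 bounds a block of aliases. A block at frequency $M$ has about $M^2$ terms, and we need its sum to be at most about $M^{3/2}$. A second moment shows that this fails with probability $O(1/M)$, which is far too large for a union bound over dilations. However, a large block must contain several separated sub-blocks that are all large. These are nearly independent, because a non-uniform sampling matrix has full rank, and so their failure probabilities multiply. Section 5 turns this into a general error bound (Theorem 5) and applies it to lattice points (Theorem 6) and to $\Sigma\Delta$ modulation (Theorem 7).

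## 2 Related work

For smooth bodies of positive curvature, van der Corput's exponent $2/3$ was improved in a long series of works leading to [4]; see the survey [5]. For the disk, Li and Yang [6] obtained $0.6289\ldots$. No such body admits an exponent below $1/2$ [7].

The exponent $1/2$ is known in mean square, when one averages over translations [8], dilations [9], or ellipses [10]. These estimates leave, for each body, a possible set of exceptional dilations. Pointwise bounds of this strength or better are known for other shapes, such as polygons with almost every lattice [11] and rational parabolic segments [12]. Random curves of low regularity have been used to study the local statistics of lattice points [13].

For first-order $\Sigma\Delta$ modulation, the basic bound is $O(\lambda^{-1})$ [14]. The exponent $3/2$ is predicted by the white noise model and holds in mean square for constant inputs [15]. Güntürk [2] connected the problem to exponential sums. His bound holds at points where the derivative of the signal is nonzero, using filters of slowly growing bandwidth. Theorem 7 is stated in the same setting.

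Our outline (spectral decay, folding in blocks, and a non-uniform sampling matrix) resembles that of [1], although we use none of its theorems. For lattice points, the first two steps go back to Voronoi and van der Corput. The passage from a sum to products of separated sub-sums is the broad–narrow argument of Bourgain and Guth [16]. Lemma 2 is an elementary relative of the spacing problems in [17], and we replace suprema by integrals as in Gallagher's proof of the large sieve [18]. The new ingredient is the product estimate of Lemma 3, which pays for all dilations and translations at every relevant scale.

## 3 Quantization and sampling preliminaries

We write $e(t)=e^{2\pi it}$, and $A\ll B$ means $A=O(B)$. Smooth means $C^\infty$. Divided differences, with repeated nodes allowed, are denoted by $F[p_1,\dots,p_d]$.

**The sawtooth sum.** The centered rounding error is $\psi(t)=t-\lfloor t\rfloor-\frac12$. For a function $f$ on a bounded open interval $J$ and for $R\ge1$, let
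$$E(f,J;R)=\sup\left|\sum_{j=j_1}^{j_2}\psi\Big(Rf\Big(\frac{j+y}{R}\Big)+z\Big)\right|.\tag{1}$$
The supremum is over $y,z\in\mathbb R$ and all ranges of integers $j$ for which $(j+y)/R\in J$. Since $\psi$ is right-continuous, suprema over $R,y,z$ may be restricted to rational values, so they are measurable in $f$. Rational parameters also suffice for $P_\Omega$.

**Spectral decay.** By Vaaler's theorem [19], for every integer $H\ge1$ there are real trigonometric polynomials $\psi^\pm$ of degree at most $H$ with
$$\psi^-\le\psi\le\psi^+,\qquad \widehat{\psi^\pm}(0)\ll1/H,\qquad \widehat{\psi^\pm}(m)\ll1/|m|\quad(m\ne0).\tag{2}$$

**Aliasing.** We use van der Corput's form of Poisson summation [20, Lemma 3.6]. Let $F$ be a real $C^4$ function on a closed interval $I$ of length $O(N)$. Assume that $|F''|\asymp TN^{-2}$, $F'''\ll TN^{-3}$ and $F^{(4)}\ll TN^{-4}$. Then
$$\sum_{j\in I}e(F(j))=e(\pm\tfrac18)\sum_{\nu\in F'(I)\cap\mathbb Z}\frac{e(F(\xi_\nu)-\nu\xi_\nu)}{|F''(\xi_\nu)|^{1/2}}+O\big(NT^{-1/2}+\log(2+T/N)\big),\tag{3}$$
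where $F'(\xi_\nu)=\nu$ and the sign is that of $F''$.

**Rich families.** Let $f(c,t)=f_c(t)$ be real and smooth on an open set $W\subset\mathbb R^n\times\mathbb R$. We call $f$ *$D$-rich* if the vectors
$$\nabla_c\,\partial_t^d f(c,t),\qquad 0\le d<D,$$
are linearly independent at every point of $W$.

Suppose that $f_c''\neq0$. Locally, the equation $f_c'(t)=\theta$ defines a smooth function $t(c,\theta)$. The Legendre transform of the family is
$$g(c,\theta)=f(c,t(c,\theta))-\theta\,t(c,\theta).\tag{4}$$
It satisfies $\nabla_cg(c,\theta)=(\nabla_cf)(c,t(c,\theta))$, and $\theta\mapsto t(c,\theta)$ is a local diffeomorphism. Hence $g$ is $D$-rich if and only if $f$ is.

## 4 The alias blocks of a rich family

Fix an integer $s\ge2$, and set $D=2s+6$ and $K=D^s$. Let $g$ be $D$-rich near a point $(c_0,\theta_0)$.

Choose a closed ball $B$ centered at $c_0$ and an interval $\Theta$ centered at $\theta_0$, with $|\Theta|\le1$. We take them so small that $g$ is smooth near $2B\times\overline\Theta$ and
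$$\Big|\sum_{d=1}^{D}\gamma_d\,\nabla_cg_c[p_1,\dots,p_d]\Big|\gg|\gamma|\tag{5}$$
for all $c\in2B$, $p_1,\dots,p_D\in\Theta$ and $\gamma\in\mathbb R^D$. This is possible because, as $B$ and $\Theta$ shrink, the vectors in (5) tend to the independent vectors $\nabla_c\partial_\theta^{d-1}g(c_0,\theta_0)/(d-1)!$. Inequality (5) is the bound we need on the non-uniform sampling matrix. Constants in this section depend only on $g,B,\Theta$ and $s$.

Let $1\le M\le X^{1/2}$, and fix coefficients $w_m$ with $|w_m|\le1$. For an interval $\tau\subset\Theta$, define the alias block
$$S(\tau)=\sum_{(m,\nu)\in\mathcal A(\tau)}w_m\,e\big(mz+\nu y+Rm\,g_c(\nu/m)\big),$$
where
$$\mathcal A(\tau)=\{(m,\nu)\in\mathbb Z^2:\ M\le m<2M,\ \nu/m\in\tau\}.$$
Trivially,
$$|S(\tau)|\le\#\mathcal A(\tau)\ll M^2|\tau|+M.\tag{6}$$
We write $\sup^*$ for the supremum over $y,z\in\mathbb R$ and $R\in[X,2X]$.

Our first lemma shows that a combination of aliases survives averaging over $c$ only if it nearly annihilates polynomials. For a linear functional $\ell$, put $\|\ell\|=\max_{0\le d<D}|\ell(\theta^d)|$.

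**Lemma 1.** *Let $\ell$ be a real linear combination of at most $D$ point evaluations in $\Theta$. If $\chi$ is smooth and supported in $2B$, then for $R>0$,*
$$\Big|\int\chi(c)\,e\big(R\,\ell(g_c)\big)\,dc\Big|\ll\|\chi\|_{C^{D+1}}\,(1+R\|\ell\|)^{-D-1}.$$

*Proof.* Let $p_1,\dots,p_r$ be the nodes of $\ell$. Newton's interpolation formula gives
$$\ell(F)=\sum_{d=1}^r\gamma_dF[p_1,\dots,p_d],\qquad \gamma_d=\ell\Big(\prod_{i<d}(\theta-p_i)\Big).$$
Applying this to monomials shows that $\|\ell\|\ll|\gamma|$. We may assume $\gamma\neq0$.

Each derivative of $\Psi(c)=\ell(g_c)/|\gamma|$ is bounded on $2B$, uniformly in $\ell$. By (5), $|\nabla\Psi|\gg1$ there. Integrating by parts $D+1$ times along $\nabla\Psi/|\nabla\Psi|^2$ bounds the integral by $O(\|\chi\|_{C^{D+1}}(1+R|\gamma|)^{-D-1})$. $\square$

Next we count the combinations that survive. Call intervals $\tau_1,\dots,\tau_k$ *separated at scale $\delta$* if they lie in a common interval $\sigma\subset\Theta$ of length $\delta$ and their mutual distances are at least $\delta/K$. A *configuration* is a choice of two points $(m_i,\nu_i),(m_i',\nu_i')\in\mathcal A(\tau_i)$ for each $i$. Writing $\theta_i=\nu_i/m_i$ and $\theta_i'=\nu_i'/m_i'$, we associate with it the functional
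$$\ell(F)=\sum_{i=1}^k\big(m_iF(\theta_i)-m_i'F(\theta_i')\big).\tag{7}$$

**Lemma 2.** *Let $2k\le D$, $1/M\le\delta\le1$ and $\eta>0$. If $\tau_1,\dots,\tau_k$ are separated at scale $\delta$, then the number of configurations with $\|\ell\|\le\eta$ is*
$$\ll(M^2\delta)^k\prod_{d=0}^{2k-1}(1+\eta\delta^{-d}).$$

*Proof.* By (6), there are $O((M^2\delta)^k)$ choices for the unprimed points. Fix them, and choose the primed points in the order $i=k,k-1,\dots,1$.

Suppose that the points with index greater than $i$ have been chosen. Fix one completion with $\|\ell\|\le\eta$, marked by primes, and consider any other such completion, marked by double primes. The difference of their functionals is
$$\ell_*(F)=\sum_{j\le i}\big(m_j''F(\theta_j'')-m_j'F(\theta_j')\big),$$
and $\|\ell_*\|\le2\eta$. Let
$$Q(\theta)=\prod_{j<i}(\theta-\theta_j')(\theta-\theta_j'').$$
On $\tau_i$ we have $|Q|\gg\delta^{2i-2}$ and $|Q'|\ll\delta^{2i-3}$. The polynomials $Q$ and $(\theta-\theta_i')Q$ have bounded coefficients and degree less than $D$, so $\ell_*$ is $O(\eta)$ on both.

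Put $\zeta=m_i''(\theta_i''-\theta_i')=\nu_i''-m_i''\theta_i'$. The two bounds read
$$\zeta\,Q(\theta_i'')\ll\eta,\qquad (m_i''-m_i')\,Q(\theta_i')+\zeta\,Q[\theta_i',\theta_i'']\ll\eta.$$
The first gives $|\zeta|\ll\eta\delta^{-(2i-2)}$. The second then gives $|m_i''-m_i'|\ll\eta\delta^{-(2i-1)}$.

There are therefore $O(1+\eta\delta^{-(2i-1)})$ possible values of $m_i''$, and for each of them $O(1+\eta\delta^{-(2i-2)})$ possible values of $\nu_i''$. Multiplying over $i$ proves the lemma. $\square$

We now bound a product of separated blocks. The number of factors depends on the scale. Additional factors make a large product less likely, but at small scales only a limited number of them are independent.

**Lemma 3.** *Let $M>1$, $X=M^a$ and $\delta=M^{-b}$, where $2\le a\le s$ and $0\le b\le\frac12$. Put*
$$k=\Big\lceil\frac{a+3-2b}{1+b}\Big\rceil.\tag{8}$$
*Then $3\le k\le D/2$, and for $\tau_1,\dots,\tau_k$ separated at scale $\delta$,*
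$$\int_B{\sup}^*\prod_{i=1}^k|S(\tau_i)|^2\,dc\ll\delta M^{3k}.$$

*Proof.* The quotient in (8) lies between $8/3$ and $s+3$, which gives the range of $k$.

We first remove the supremum. Fix a point $\theta_*$ in the common interval $\sigma$, and let
$$\tilde g_c(\theta)=g_c(\theta)-g_c(\theta_*)-g_c'(\theta_*)(\theta-\theta_*).$$
On $\sigma$, this function and each of its derivatives in $c$ are $O(\delta^2)$. For given $c$ and $R$, replacing $g$ by $\tilde g$ shifts $(y,z)$ by the same amount in every $S(\tau_i)$, so the supremum is unchanged. Let $G(y,z,R)$ be the product of the $S(\tau_i)$ after this replacement. Define
$$\partial_1=\frac{\partial_z}{M},\qquad \partial_2=\frac{\partial_y-\theta_*\partial_z}{M\delta},\qquad \partial_3=\frac{\partial_R}{M\delta^2}.$$

Apply the inequality $|u(0)|^2\le2\int_0^1(|u|^2+|u'|^2)$ along each of these three directions. They span a parallelepiped of volume $(M\delta)^{-3}$. Its sides have bounded length, and the side in the $R$ direction has length at most $1$ because $M\delta^2\ge1$. Since $G$ has period $1$ in $y$ and $z$,
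$${\sup}^*|G|^2\ll(M\delta)^3\sum_{\alpha\in\{0,1\}^3}\int_X^{3X}\!\!\int_{[0,1]^2}|\partial^\alpha G|^2\,dy\,dz\,dR.\tag{9}$$

Expand $G$ as a sum over $k$-tuples. The three derivatives multiply a term by $2\pi i$ times
$$\sum_j\frac{m_j}{M},\qquad\sum_j\frac{m_j(\theta_j-\theta_*)}{M\delta},\qquad\sum_j\frac{m_j\tilde g_c(\theta_j)}{M\delta^2},$$
respectively. These factors and their derivatives in $c$ are $O(1)$.

Thus $|\partial^\alpha G|^2$ is a sum over configurations, with amplitudes bounded in $C^{D+1}(2B)$ and phases $z\ell(1)+y\ell(\theta)+R\ell(\tilde g_c)$. Integration in $y,z$ leaves only the configurations with $\ell(1)=\ell(\theta)=0$. For those, $\ell(\tilde g_c)=\ell(g_c)$.

Multiply (9) by a smooth nonnegative cutoff that equals $1$ on $B$ and is supported in $2B$, and integrate in $c$. Lemma 1 gives
$$\int_B{\sup}^*|G|^2\,dc\ll X(M\delta)^3\sum_{\text{configurations}}(1+X\|\ell\|)^{-D-1}.$$
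Now use Lemma 2 with $\eta=2^l/X$ for $l=0,1,\dots$. Since $2k\le D$, the resulting series converges, and
$$\int_B{\sup}^*|G|^2\,dc\ll X(M\delta)^3(M^2\delta)^k\prod_{d=0}^{2k-1}\Big(1+\frac{\delta^{-d}}X\Big)\ll\delta M^{3k+\Gamma},$$
where
$$\Gamma=a+3-2b-(1+b)k+\sum_{d=0}^{2k-1}(db-a)_+.$$

It remains to show that $\Gamma\le0$. If $(2k-1)b\le a$, the sum vanishes and the claim follows from (8). Otherwise, separating the term $d=2k-1$ gives
$$\Gamma=-(k-3)(1-b)+\sum_{d=0}^{2k-2}(db-a)_+.$$
If $k=3$, then $\Gamma=0$, because $4b\le2\le a$. If $k\ge4$, then (8) gives $(1+b)(k-1)<a+3-2b$, so
$$a>k-4+(k+1)b\ge(2k-3)b.$$
Only the term $d=2k-2$ can then be positive, and it is at most $b$. Hence $\Gamma\le-(1-b)+b\le0$. $\square$

We can now pass from products to a single block.

**Proposition 4.** *For $1\le M\le X^{1/2}$,*
$$\int_B\ \sup_{\tau\subset\Theta}\ {\sup}^*|S(\tau)|\,dc\ll M^{3/2}X^{1/(2s)},$$
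*where $\tau$ ranges over all subintervals of $\Theta$.*

*Proof.* If $M\le X^{1/s}$, the claim follows from (6). We may therefore assume that $M>1$ and $X=M^a$ with $2\le a\le s$.

Partition $\Theta$ repeatedly into $K$ equal intervals. The intervals at level $l$ have length $\delta_l=|\Theta|K^{-l}$. Let $L$ be the first level with $\delta_L<M^{-1/2}$. Then $K^L\le KM^{1/2}$, so $D^L\ll M^{1/(2s)}$.

Let $Z_l(c)$ be the maximum of $\sup^*|S(\sigma)|$ over the intervals $\sigma$ at level $l$. By (6), $Z_L\ll M^{3/2}$.

Fix $l<L$, and let $k$ be given by (8) for $\delta=\delta_l$. Fix $c,y,z,R$ and an interval $\sigma$ at level $l$. Consider the $2k-1$ children of $\sigma$ on which $|S|$ is largest. Among them, $k$ have positions of the same parity, and these children $\tau_1,\dots,\tau_k$ are separated at scale $\delta_l$. Every child outside the largest $2k-1$ contributes at most $\prod_i|S(\tau_i)|^{1/k}$. It follows that
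$$Z_l\le DZ_{l+1}+KY_l,\tag{10}$$
where $Y_l(c)$ is the maximum of $\sup^*\prod_i|S(\tau_i)|^{1/k}$ over all separated $k$-tuples of children of an interval at level $l$.

There are $O(1/\delta_l)$ such tuples. Lemma 3 therefore gives $\int_BY_l^{2k}\ll M^{3k}$, and Hölder's inequality gives $\int_BY_l\ll M^{3/2}$. Iterating (10), we obtain
$$\int_BZ_l\ll D^LM^{3/2}\ll M^{3/2}X^{1/(4s)}\qquad(0\le l\le L).$$

Finally, every subinterval of $\Theta$ is a disjoint union of at most $2K$ intervals from each level and at most two intervals of length at most $\delta_L$. The latter contribute $O(M^{3/2})$ by (6). Since $L+1\ll\log(2X)$, the proposition follows. $\square$

## 5 Aliasing based error bounds

We first bound the sawtooth sum (1), and then apply the bound to the two problems of the introduction.

### 5.1 Sawtooth error of a typical curve

**Theorem 5.** *Let $s\ge2$ be an integer. Let $f$ be a $(2s+6)$-rich family on $W$, with $f_c''(t)\ne0$ throughout $W$. Then, for Lebesgue almost every $c$ and every bounded open interval $J$ with $\{c\}\times\overline J\subset W$,*
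$$E(f_c,J;R)=O(R^{1/2+1/s})\qquad\text{for all real }R\ge1.$$
*The constant may depend on $c$ and $J$.*

*Proof.* Fix $(c_0,t_0)\in W$ and put $\theta_0=f_{c_0}'(t_0)$. Let $g$ be the Legendre transform (4), and choose $B$ and $\Theta$ as in Section 4. After shrinking $B$, we can choose an open interval $J_0\ni t_0$ such that, on $B\times\overline{J_0}$, we have $f_c'(t)\in\Theta$ and $t(c,f_c'(t))=t$.

Let $c\in B$, $R\in[X,2X]$ and $H=\lfloor X^{1/2}\rfloor$. By (2), each sum in the definition of $E(f_c,J_0;R)$ lies between two quantities of the form
$$O(X^{1/2})+2\operatorname{Re}\sum_{m=1}^H\widehat{\psi^\pm}(m)\sum_{j=j_1}^{j_2}e\Big(mRf_c\Big(\frac{j+y}R\Big)+mz\Big).\tag{11}$$

Apply (3) with $N=R$ and $T=mR$. The inner sum becomes
$$e(\pm\tfrac18)\Big(\frac Rm\Big)^{1/2}\sum_{\nu/m\in\tau}A_c(\nu/m)\,e\big(mz+\nu y+Rm\,g_c(\nu/m)\big)+O\big((X/m)^{1/2}+\log(2+m)\big).$$
Here $A_c(\theta)=|f_c''(t(c,\theta))|^{-1/2}$. The interval $\tau\subset\Theta$ is the image of $[(j_1+y)/R,(j_2+y)/R]$ under $f_c'$, and it does not depend on $m$. The error terms contribute $O(X^{1/2})$ to (11).

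Split the range of $m$ into dyadic blocks $[M,2M)$. The function $A_c$ is bounded in $C^1$, so partial summation in $\theta$ removes it. A block then contributes
$$\ll X^{1/2}M^{-3/2}\sup_{\tau\subset\Theta}{\sup}^*|S(\tau)|.$$
The coefficients $w_m$ are a fixed multiple of $M^{3/2}m^{-1/2}\widehat{\psi^\pm}(m)$, and they do not depend on $c,y,z$ or $R$. By Proposition 4,
$$\int_B\ \sup_{X\le R\le2X}E(f_c,J_0;R)\,dc\ll X^{1/2+1/(2s)}\log(2X).$$

Multiply by $X^{-1/2-1/s}$ and sum over $X=1,2,4,\dots$. The series converges, so $\sup_{R\ge1}R^{-1/2-1/s}E(f_c,J_0;R)$ is finite for almost every $c\in B$.

The interiors of countably many sets $B\times J_0$ cover $W$. Discard the corresponding null sets of parameters. For each remaining $c$, finitely many of these sets cover $\{c\}\times\overline J$, and adding their bounds completes the proof. $\square$

The exponent $1/2$ cannot be lowered for any smooth $f$ with $f''\ne0$ on $\overline J$. To see this, fix a fraction $\nu/m\in f'(J)$ with $m\geq1$. The sum in (1), taken over all admissible $j$, is periodic in $(y,z)$. It has a Fourier coefficient of modulus
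$$\frac R{2\pi m}\Big|\int_Je\big(R(mf(t)-\nu t)\big)\,dt\Big|,$$
which is $\asymp R^{1/2}$ for large $R$ by stationary phase.

### 5.2 Lattice point error of a typical convex body

A smooth $2\pi$-periodic function $h$ with $h+h''>0$ is the support function of a convex body $\Omega(h)$ with smooth boundary and positive curvature. Every such body arises in this way.

**Theorem 6.** *Let $h_0$ be smooth and $2\pi$-periodic.*

*(i) Let $s\ge2$ be an integer. For almost every real trigonometric polynomial $p$ of degree at most $s+3$ such that $h=h_0+p$ satisfies $h+h''>0$, we have $P_{\Omega(h)}(R)=O(R^{1/2+1/s})$.*

*(ii) Let*
$$h(\vartheta)=h_0(\vartheta)+\sum_{n\ge0}(\xi_n\cos n\vartheta+\xi_n'\sin n\vartheta),$$
*where the coefficients are independent and have densities. Assume that almost surely $h$ is smooth and $h+h''>0$. Then almost surely, for every $\varepsilon>0$,*
$$P_{\Omega(h)}(R)=O(R^{1/2+\varepsilon})\qquad\text{for all real }R\ge1.$$

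*Proof.* For (i), let $c$ be the coefficient vector of $p$, and write the upper boundary of $\Omega=\Omega(h)$ as the graph of $f_c$. Away from its endpoints, this is a smooth family with $f_c''<0$. Its Legendre transform is
$$g_c(\theta)=\max_t\big(f_c(t)-\theta t\big)=\sqrt{1+\theta^2}\;h\big(\tfrac\pi2+\arctan\theta\big).$$
A trigonometric polynomial of degree at most $s+3$ can have arbitrary derivatives of orders $0,\dots,2s+6$ at a given point. Hence $g$, and therefore $f$, is $(2s+6)$-rich. The same holds after rotating $\Omega$ by a multiple of $\pi/2$. Fix $c$ for which the conclusion of Theorem 5 holds in all four orientations.

Take a finite smooth partition of unity on $\Omega$. We require each member $\chi$ to be supported either in the interior of $\Omega$, or in a small square in which, after one of these rotations, $\Omega$ is the region below the graph of $f_c$. Write $v=-(y,z)$. It suffices to compare
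$$\sum_{j,l\in\mathbb Z}(\chi1_\Omega)\Big(\frac{j+y}R,\frac{l+z}R\Big)\qquad\text{with}\qquad R^2\int_\Omega\chi.$$
For an interior member, the difference is $O(1)$ by Poisson summation.

For a boundary member, fix $t=(j+y)/R$. By Euler–Maclaurin summation, the sum over $l$ equals
$$R\int_{-\infty}^{f_c(t)}\chi(t,u)\,du-\chi(t,f_c(t))\,\psi(Rf_c(t)-z)+O(1/R).$$
Now sum over the $O(R)$ relevant values of $j$. The integral is a smooth, compactly supported function of $t$, so the first term gives $R^2\int_\Omega\chi+O(1)$. By partial summation, the second gives $O(E(f_c,J;R))$, where $J$ is the horizontal side of the square. All these estimates are uniform in $v$, and Theorem 5 proves (i).

For (ii), condition on the coefficients with $n>s+3$. The remaining coefficients have a joint density, so (i) applies almost surely. Intersecting these events over $s$ proves the claim. $\square$

For example, take $h_0=1$ and let the coefficients of index $n$ be uniform on $[-\kappa e^{-n},\kappa e^{-n}]$, with $\kappa$ small. This gives real-analytic convex curves, arbitrarily close to the circle, that satisfy Hardy's bound.

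### 5.3 Sigma-delta error with a typical band-limited input

Let $x:\mathbb R\to[0,1]$ have spectrum in $[-\pi,\pi]$, in angular frequency. A first-order modulator produces bits $q_j\in\{0,1\}$ and states $u_j\in[0,1)$ that satisfy
$$u_j=u_{j-1}+x(j/\lambda)-q_j,\qquad j\in\mathbb Z.\tag{12}$$
Both sequences are determined by $u_0$.

Fix a real Schwartz function $\varphi$ whose Fourier transform equals $1$ on $[-\pi,\pi]$ and vanishes outside $[-2\pi,2\pi]$, and such that $\varphi'(t)\ll e^{-\sqrt{|t|}}$. A Gevrey cutoff in frequency provides one. The signal is reconstructed by the linear filter
$$\tilde x_\lambda(t)=\frac1\lambda\sum_jq_j\,\varphi_\lambda(t-j/\lambda),\qquad \varphi_\lambda(t)=\beta\varphi(\beta t),\qquad\beta=(\log\lambda)^3.$$

We consider random inputs
$$x=x_0+\sum_n\xi_n\phi_n,\tag{13}$$
where $x_0$ and the $\phi_n$ are fixed smooth functions, and the $\xi_n$ are independent and have densities. We make two assumptions.

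- Almost surely, (13) converges locally uniformly to a function with values in $[0,1]$ and spectrum in $[-\pi,\pi]$.
- For every $t$ and $d$, the vectors $(\phi_n(t),\phi_n'(t),\dots,\phi_n^{(d)}(t))$ span $\mathbb R^{d+1}$.

The second assumption holds for the sines and cosines of infinitely many distinct frequencies in $(0,\pi]$, by the Vandermonde determinant. It also holds for the integer shifts of any nonzero $\phi\in L^2$ with spectrum in $[-\pi,\pi]$. Indeed, if $Q$ is a polynomial and $Q(d/dt)\phi$ vanishes on a translate of $\mathbb Z$, then it vanishes identically by the sampling theorem, which forces $Q=0$.

**Theorem 7.** *Almost surely, the input (13) has the following property. For every $\varepsilon>0$ and every $t$ with $x'(t)\ne0$,*
$$\sup_{u_0\in[0,1)}|x(t)-\tilde x_\lambda(t)|=O(\lambda^{-3/2+\varepsilon})$$
*as $\lambda\to\infty$ through real values.*

*Proof.* Fix $s\ge2$ and $t_0\in\mathbb R$. Finitely many of the functions, say $\phi_1,\dots,\phi_n$, satisfy the spanning assumption with $d=2s+4$ on an open interval $I\ni t_0$. Condition on the other coefficients, and let $x_c$ be the signal whose first $n$ coefficients are $c_1,\dots,c_n$. The family
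$$f_c(t)=c_0+\int_0^tx_c$$
is $(2s+6)$-rich on $\{(c,t):t\in I,\ x_c'(t)\ne0\}$, and $E$ does not depend on $c_0$.

Apply Theorem 5 for every $s$, using countably many intervals $I$ that cover $\mathbb R$. Let $f$ be a primitive of $x$. Almost surely, for every $s$, each $t$ with $x'(t)\neq0$ has a neighborhood $J$ on which
$$E(f,J;\lambda)=O(\lambda^{1/2+1/s}).\tag{14}$$

Fix such $x,t,s$ and $J$, and let $\mathcal J=\{j:(j+\frac12)/\lambda\in J\}$. The midpoint rule gives
$$x(j/\lambda)=\lambda f\Big(\frac{j+1/2}\lambda\Big)-\lambda f\Big(\frac{j-1/2}\lambda\Big)+O(\lambda^{-2}).$$
Summing (12), we find a number $z$ such that, for $j\in\mathcal J$,
$$u_j-\tfrac12=\psi(v_j+\rho_j),\qquad v_j=\lambda f\Big(\frac{j+1/2}\lambda\Big)+z,\qquad|\rho_j|\le\rho=O(1/\lambda).$$
Since $\psi(v+r)\le\psi(v)+r$ for $r\ge0$,
$$\psi(v_j+\rho)-2\rho\le u_j-\tfrac12\le\psi(v_j-\rho)+2\rho.$$
The bound (14) is uniform in $z$. Hence every sum of $u_j-\frac12$ over consecutive indices in $\mathcal J$ is $O(\lambda^{1/2+1/s})$, uniformly in $u_0$.

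For large $\lambda$, the sampling theorem gives $x(t)=\lambda^{-1}\sum_jx(j/\lambda)\varphi_\lambda(t-j/\lambda)$. Together with (12), this yields
$$x(t)-\tilde x_\lambda(t)=\sum_j(u_j-\tfrac12)\,\omega_j,\qquad\omega_j=\frac{\varphi_\lambda(t-j/\lambda)-\varphi_\lambda(t-(j+1)/\lambda)}\lambda,$$
where we used $\sum_j\omega_j=0$.

By the decay of $\varphi'$ and the choice of $\beta$, the terms with $j\notin\mathcal J$ contribute $O(\lambda^{-2})$. Moreover,
$$\sup_j|\omega_j|+\sum_j|\omega_{j+1}-\omega_j|\le\lambda^{-2}\big(\|\varphi_\lambda'\|_\infty+\|\varphi_\lambda''\|_1\big)\ll\beta^2\lambda^{-2}.$$
Partial summation bounds the remaining terms by $O(\beta^2\lambda^{-3/2+1/s})$. Taking $s>1/\varepsilon$ completes the proof. $\square$

## 6 Conclusion

We analyzed the rounding error along a smooth curve through its alias blocks. In a rich family, separated blocks are independent enough to control all dilations and translations at once. This gives the conjectured lattice point exponent $1/2$ for almost every smooth convex body, and the conjectured $\Sigma\Delta$ exponent $3/2$ for almost every band-limited input.

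The method needs about $2/\varepsilon$ parameters to come within $\varepsilon$ of these exponents. It therefore does not reach them in a fixed small family, such as the ellipses, and it does not identify any explicit curve that attains them. Theorem 7 also excludes the critical points of the signal. Treating those points, and with them a filter of fixed bandwidth, would require a version of Proposition 4 near points of vanishing curvature.

## References

[1] R. Giryes, "A function space analysis of finite neural networks with insights from sampling theory," *IEEE Trans. Pattern Anal. Mach. Intell.*, 2022. arXiv:2004.06989.

[2] C. S. Güntürk, "Approximating a bandlimited function using very coarsely quantized data: improved error estimates in sigma-delta modulation," *J. Amer. Math. Soc.*, vol. 17, 2004.

[3] G. H. Hardy, "The average order of the arithmetical functions $P(x)$ and $\Delta(x)$," *Proc. London Math. Soc.*, vol. 15, 1917.

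[4] M. N. Huxley, "Exponential sums and lattice points III," *Proc. London Math. Soc.*, vol. 87, 2003.

[5] A. Ivić, E. Krätzel, M. Kühleitner, and W. G. Nowak, "Lattice points in large regions and related arithmetic functions: recent developments in a very classic topic," arXiv:math/0410522.

[6] X. Li and X. Yang, "An improvement on Gauss's circle problem and Dirichlet's divisor problem," arXiv:2308.14859.

[7] W. G. Nowak, "An $\Omega$-estimate for the lattice rest of a convex planar domain," *Proc. Roy. Soc. Edinburgh Sect. A*, vol. 100, 1985.

[8] D. G. Kendall, "On the number of lattice points inside a random oval," *Quart. J. Math.*, vol. 19, 1948.

[9] A. Iosevich, E. Sawyer, and A. Seeger, "Mean square discrepancy bounds for the number of lattice points in large convex bodies," *J. Anal. Math.*, vol. 87, 2002.

[10] Y. Petridis and J. Toth, "The remainder in Weyl's law for random two-dimensional flat tori," *Geom. Funct. Anal.*, vol. 12, 2002.

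[11] M. M. Skriganov, "Ergodic theory on $SL(n)$, Diophantine approximations and anomalies in the lattice point problem," *Invent. Math.*, vol. 132, 1998.

[12] F. Chamizo and C. Pastor, "Lattice points in elliptic paraboloids," *Publ. Mat.*, vol. 63, 2019.

[13] P. Major, "Poisson law for the number of lattice points in a random strip with finite area," *Probab. Theory Related Fields*, vol. 92, 1992.

[14] I. Daubechies and R. DeVore, "Approximating a bandlimited function using very coarsely quantized data: a family of stable sigma-delta modulators of arbitrary order," *Ann. of Math.*, vol. 158, 2003.

[15] R. M. Gray, "Spectral analysis of quantization noise in a single-loop sigma-delta modulator with dc input," *IEEE Trans. Commun.*, vol. 37, 1989.

[16] J. Bourgain and L. Guth, "Bounds on oscillatory integral operators based on multilinear estimates," *Geom. Funct. Anal.*, vol. 21, 2011.

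[17] H. Iwaniec and C. J. Mozzochi, "On the divisor and circle problems," *J. Number Theory*, vol. 29, 1988.

[18] P. X. Gallagher, "The large sieve," *Mathematika*, vol. 14, 1967.

[19] J. D. Vaaler, "Some extremal functions in Fourier analysis," *Bull. Amer. Math. Soc.*, vol. 12, 1985.

[20] S. W. Graham and G. Kolesnik, *Van der Corput's Method of Exponential Sums*. Cambridge University Press, 1991.
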